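\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\bE}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Play}{\textsc{Play}}
\newcommand{\Correct}{\textsc{Correct}}

\title{Policy Iteration for Average-Reward CMDPs:\\
Polylogarithmically Many Critic Fits for Any Number of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
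Primal-dual actor-critic methods for constrained Markov decision processes (CMDPs) evaluate polynomially many policies, so they cannot afford an accurate critic for each one. \citet{NA26} handled this bias--cost tradeoff, for neural critics near initialization, by making each evaluation cheap on average. We show that almost all of the evaluations can be avoided. Consider an average-reward CMDP with a general state space, $m$ constraints, mixing time $\tau$ and coverage coefficient $\kappa$. With high probability, we find one stationary policy that is $\eps$-optimal and exactly feasible, using a number of calls to an arbitrary black-box critic that is $\kappa\tau^2$ times a polylogarithmic factor. This number does not depend on $m$. To our knowledge, all earlier worst-case bounds are polynomial in $1/\eps$ or at least linear in $m$, even for exact critics. Under a stronger overlap condition, a fully on-policy variant executes only $\cO(\ln^2T)$ policies in $T$ steps. Its current policy converges at the statistical rate of the critic and is exactly feasible after polylogarithmically many steps. This gives $\tO(t^{-1/2})$ for critics with a parametric rate, and the minimax nonparametric rate for deep ReLU critics. The key step is a procedure that enlarges an infinitesimal policy change while keeping its effect on all $m+1$ objectives proportional.
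\end{abstract}

\section{Introduction}

A controller that runs indefinitely is usually judged by several long-run averages at once, such as throughput, energy use, and the service given to each of many users. Average-reward constrained Markov decision processes (CMDPs) model this by maximizing one average subject to bounds on the others \citep{Altman99}. When the state space is large, the standard algorithms alternate between a critic, which fits the value functions of the current policy, and an actor, which changes the policy. Fitting the critic is the step whose cost reflects the complexity of the environment.

Primal-dual methods reach accuracy $\eps$ after about $\eps^{-2}$ policy updates, and an accurate critic needs at least about $\eps^{-2}$ samples. Linear critics can avoid paying the product of the two \citep{Xu25}, but the first analysis with neural critics gave sample complexity $\tO(\eps^{-4})$ \citep{Satheesh26}. \citet{NA26} recovered $\tO(\eps^{-2})$ with a hierarchical multilevel Monte Carlo (MLMC) critic that has small bias and small expected cost. Their guarantee holds in expectation for an average over iterates, in the neural tangent kernel (NTK) regime, and up to a policy approximation error. They trace the tradeoff between bias and cost to the large number of outer iterations that their scheme needs for the constraints.

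We ask whether constraints really force many evaluations. Without constraints, policy iteration converges geometrically, so every critic can be trained to full accuracy. With $m$ constraints, the known worst-case bounds are polynomial in $1/\eps$, or are obtained by cutting planes in the dual and grow linearly with $m$.

The obstacle is that a policy update also moves the state distribution. A step of size $b$ from a policy with gap $\eps$ may gain only $b\eps$, while the shift in distribution perturbs every constraint by order $b^2$. This suggests $b\approx\eps$ and about $1/\eps$ steps. The shift could be cancelled exactly if we knew the ratio of the old and new state distributions, but a critic does not provide this ratio.

Our algorithm takes an extremely small step, for which the shift is negligible, and then grows it geometrically with a state-dependent step size. Each growth step changes every action probability by a factor close to one, and hence does essentially the same to the state distribution. The unknown ratio then lies in a small known interval. It is enough to search this interval for a function that has the same effect on the $m+1$ objectives, and this search needs only sampled states and critics that are already fitted.

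\begin{table}[t]
\centering\small
\caption{Number of policies evaluated to reach accuracy $\eps$ with $m$ constraints. Only the dependence on $\eps$ and $m$ is shown, and the assumptions differ between rows. The first three rows are discounted.}
\medskip
\begin{tabular}{lccc}
\toprule
\textbf{Reference}&\textbf{Critic}&\textbf{Constraints}&\textbf{Policies Evaluated}\\
\midrule
\citet{Ding20}&exact&one&$\cO(\eps^{-2})$\\
\citet{Liu21}&exact&many&$\mathrm{poly}(m)\,\tO(\eps^{-1})$\\
\citet{Gladin23}&exact&many&$\tO(m)$\\
\citet{Xu25}&linear&one&$\tO(\eps^{-2})$\\
\citet{NA26}&NTK&one&$\tO(\eps^{-2})$\\
\textbf{This work}&arbitrary&many&$\mathrm{polylog}(1/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}[itemsep=3pt]
\item \textbf{Polylogarithmically Many Critic Fits:} Theorem~\ref{thm:main} reduces an average-reward CMDP to $\tO(\kappa\tau^2)$ policy evaluations, for any number of constraints. Coverage is needed only for an optimal policy and a strictly feasible one. The critic may be biased in any way that respects its error bound.
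\item \textbf{On-Policy Learning Without Cancellations:} Under a stronger overlap condition, Theorem~\ref{thm:online} uses one critic call per executed policy. It bounds the gap and the violation of every executed policy, with high probability.
\item \textbf{Critics Beyond the NTK Regime:} In both settings the constrained problem inherits the sample exponent of one critic fit. Corollary~\ref{cor:relu} applies this to deep ReLU networks.
\end{itemize}

\subsection{Related Works}

\paragraph{Iteration Complexity of CMDPs:}
The natural primal-dual method needs $\cO(\eps^{-2})$ updates \citep{Ding20}, and game-theoretic reductions solve polynomially many unconstrained problems \citep{Zahavy21}. \citet{Liu21} obtain $\tO(\eps^{-1})$ updates. \citet{Gladin23} converge linearly with a number of dual steps proportional to $m$, and \citet{Ding23} converge linearly at an instance-dependent rate. \citet{Tran26} give last-iterate guarantees from an optimistic evaluation oracle. \citet{Stradi25} obtain $\tO(\sqrt T)$ regret and violation without cancellations in tabular episodic problems.

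\paragraph{Black-Box Policy Evaluation:}
For unconstrained problems, conservative policy iteration \citep{KL02} needs coverage of the optimal policy only, but takes polynomially many iterations. \citet{Scherrer14} shows that logarithmically many suffice in the discounted case if the policy may be nonstationary. Policy mirror descent converges linearly with large steps \citep{Xiao22}, and its analysis with function approximation uses coverage of the iterates as well \citep{Yuan23}. \citet{AE26} treat the average-reward case. \citet{Lazic21} analyze the regret of regularized policy iteration with approximate critics. MLMC \citep{BG15,Asi21,NA26} lowers the cost of each evaluation and leaves their number unchanged.

\paragraph{Techniques We Build On:}
Linearizing the objective and the constraints is the basis of constrained policy optimization \citep{Achiam17}. State-dependent step sizes appear in \citet{Pirotta13}. Our correction loop is related to second-order corrections in sequential quadratic programming \citep{NW06} and to forward moment matching in imitation learning \citep{Sun19}. We solve one-step problems by multiplicative weights against best responses \citep{FS99,Agarwal18}. The invariant behind Theorem~\ref{thm:online} is modeled on contextual-bandit arguments \citep{Agarwal14,SLX22}, and \citet{Wei20} use log barriers in ergodic MDPs. The growth procedure and the analysis of the correction loop are, as far as we know, new.

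\section{Problem Setup}

The state space $\cS$ is standard Borel, the action set $\cA$ is finite, and $P$ is the transition kernel. There is a reward $r:\cS\times\cA\to[0,1]$ and there are costs $c_1,\dots,c_m:\cS\times\cA\to[-1,1]$. The learner follows one trajectory without resets. At each visited pair it observes all $m+1$ signals, possibly with zero-mean noise that keeps them in these ranges. Policies are stationary and all functions are measurable. For a signed measure, $\|\cdot\|_1=2\|\cdot\|_\TV$ is the total mass of its absolute value.

\begin{assump}[\textbf{Mixing}]\label{a:mix}
There is an integer $\tau\ge1$ such that the state kernel $P^\pi$ of every policy $\pi$ has an invariant distribution $d^\pi$ with $\sup_s\|(P^\pi)^\tau(s,\cdot)-d^\pi\|_\TV\le1/4$.
\end{assump}
By submultiplicativity, any two initial distributions $d,d'$ satisfy
\begin{equation}\label{e:mix}
\|d(P^\pi)^t-d'(P^\pi)^t\|_\TV\le2^{-\lfloor t/\tau\rfloor}.
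\end{equation}
Write $\ip{p}{f}(s)=\sum_ap(a|s)f(s,a)$. For a signal $u$, define
\[
J_u(\pi)=\bE_{d^\pi}\ip{\pi}{u},\quad
Q^\pi_u(s,a)=\sum_{t\ge0}\bE^\pi[u(s_t,a_t)-J_u(\pi)\mid s_0=s,a_0=a],\quad
A^\pi_u=Q^\pi_u-\ip{\pi}{Q^\pi_u}.
\]
If $u$ takes values in an interval of length $2$, then~\eqref{e:mix} bounds both the size and the oscillation of $\ip{\pi}{Q_u^\pi}$ by $4\tau$. The Bellman equation then gives $|Q^\pi_u|,|A_u^\pi|\le6\tau$. Averaging the Bellman equation of $\pi$ under the stationary law of $\pi'$ gives the performance difference identity
\begin{equation}\label{e:pdl}
J_u(\pi')-J_u(\pi)=\bE_{d^{\pi'}}\ip{\pi'-\pi}{A^\pi_u}.
\end{equation}

A policy is \emph{feasible} if $J_{c_i}(\pi)\ge0$ for all $i$. Let $\pi^*$ maximize $J_r$ among feasible policies, and put $J^*=J_r(\pi^*)$.

\begin{assump}[\textbf{Slater Condition}]\label{a:slater}
For some $\delta\in(0,1]$, a policy $\bar\pi$ has $J_{c_i}(\bar\pi)\ge\delta$ for all $i$.
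\end{assump}
The learner knows $\delta$ but not $\bar\pi$.

\subsection{Max--Min Reformulation}

For $\Delta>0$, define the signals
\[
u_0=\frac{\delta r}{3},\qquad u_i=\frac{\delta r+2c_i}{3}-2\Delta\quad(1\le i\le m).
\]
Write $J_i$ and $A_i^\pi$ for their averages and advantages. Our algorithms maximize
\begin{equation}\label{e:F}
F_\Delta(\pi):=\min_{0\le i\le m}J_i(\pi)=\frac13\Big[\delta J_r(\pi)-2\big(3\Delta-\min_iJ_{c_i}(\pi)\big)_+\Big].
\end{equation}

\subsection{Black-Box Critics}

A \emph{critic call} takes a policy $\pi$, an accuracy $e$ and a failure probability $\zeta'$. It continues the trajectory from the current state and returns a function $\hat A_u$ for each $u\in\{r,c_1,\dots,c_m\}$.

\begin{definition}[\textbf{Critics}]
A critic is \emph{exploring} if, conditionally on the past and with probability at least $1-\zeta'$,
\[
\bE_{d^\pi}\max_a|\hat A_u-A_u^\pi|\le e\qquad\text{for all }u.
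\]
It is \emph{on-policy} if it only follows $\pi$ and, with the same probability,
\[
\bE_{d^\pi}\ip{\pi}{(\hat A_u-A^\pi_u)^2}\le e^2\qquad\text{for all }u.
\]
\end{definition}
We clip the outputs to $[-6\tau,6\tau]$, which does not increase their errors. Linear combinations then give estimates $\hat A_i$ of $A_i^\pi$ with the same range and accuracy. A critic with a mean-square guarantee meets the definition after taking medians (Lemma~\ref{lem:median}).

\section{Algorithm}\label{s:alg}

Both algorithms use a logarithmically large integer $\ell$ and a tolerance $\xi\le1$. We set
\begin{equation}\label{e:basic}
n=\tau\ell,\qquad\iota=2^{2-\ell},\qquad R=48\tau,\qquad\text{and require}\quad R\iota\le\xi/8 .
\end{equation}
Pseudocode is in Appendix~\ref{app:code}.

\subsection{One-Step Games}

A \emph{sampler} for a distribution $d$ returns a state $s$ and a weight $W\ge0$ such that, conditionally on the past,
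\[
\big|\bE[W\psi(s)]-\bE_d\psi\big|\le\iota\|\psi\|_\infty\ \text{ for all bounded }\psi,\qquad \bE W^2\le3 .
\]
By~\eqref{e:mix}, running $\pi$ for $n$ steps and returning the last state with $W=1$ is a sampler for $d^\pi$. We use this sampler unless stated otherwise.

A \emph{one-step game} consists of a convex set $Z(s)$ for each state and at most $m+2$ pairs $(y_i,f_i)$. Here $y_i$ is a number, $f_i(s,\cdot)$ is affine on $Z(s)$, and $|y_i|,|f_i|\le R$. For a selection $z(s)\in Z(s)$, let
\[
U_i(d,z)=y_i+\bE_d f_i(s,z(s)),\qquad U(d,z)=\min_iU_i(d,z).
\]
A \emph{response} assigns a selection $z_\lambda$ to each probability vector $\lambda$. The default is the best response, which maximizes $\sum_i\lambda_if_i(s,\cdot)$ over $Z(s)$ at each state.

The routine $\Play(d)$ runs for $N=\lceil1280R^2\xi^{-2}\ln((m+2)^2/\zeta')\rceil$ steps with $\eta=\xi/(320R^2)$. At step $t$ it sets $\lambda_{t,i}\propto\exp(-\eta\sum_{t'<t}L_{t',i})$, draws $(s_t,W_t)$ from the sampler for $d$, and records
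\[
L_{t,i}=y_i+\min\{W_t,6R/\xi\}\,f_i(s_t,z_{\lambda_t}(s_t)).
\]
It returns $\bar z=N^{-1}\sum_tz_{\lambda_t}$, stored as the list of vectors $\lambda_t$. It makes no critic call.

We also estimate $J_i(\pi)$ by the average $\hat J_i$ of $N$ observations spaced $n+1$ steps apart. By~\eqref{e:mix} and the Azuma--Hoeffding inequality, $\max_i|\hat J_i-J_i(\pi)|\le\xi$ with probability at least $1-\zeta'$.

\subsection{Correcting for Distribution Shift}

Let $\pi^z$ be policies indexed by real functions $z$ on $\cS$, and write $d^z=d^{\pi^z}$. Consider payoffs $f_i(s,z)=z\,h_i(s)$ with $|h_i|\le R/2$. Suppose we have planned $z_0$ under $d^0$, with $\|z_0\|_\infty\le3/2$. Executing it yields $U(d^{z_0},z_0)$, which may be much smaller than the planned value $U(d^0,z_0)$.

For $\Gamma\le1/16$, the routine $\Correct(z_0,\Gamma)$ repairs this. For $j=0,\dots,\ell-1$, it computes
\begin{equation}\label{e:correct}
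z_{j+1}=\Play(d^{z_j})\quad\text{on}\quad Z(s)=[z_j(s)-\rho_j,\ z_j(s)+\rho_j],\qquad\rho_j=4\Gamma2^{-j}.
\end{equation}
It returns $z_\ell$. Every iterate satisfies $\|z_j-z_0\|_\infty\le8\Gamma\le1/2$.

\subsection{Seeding and Growing a Step}\label{s:grow}

Algorithm~\ref{alg:grow} uses the constants
\[
\beta=\frac1{32n},\qquad\theta=\frac1{64n\ell},\qquad\Gamma=\frac1{16\ell},\qquad G=\frac\ell\theta,\qquad b_g=\beta(1+\theta)^{g-G}\quad(0\le g\le G).
\]
Thus $b_0\le\beta2^{-\ell}$ and $b_G=\beta$. One round maps a policy $\pi$ to a policy $\pi^+$. All games in the round use the offsets $y_i=\hat J_i/\kappa$, where $\hat J_i$ estimates $J_i(\pi)$ and $\kappa$ is the constant in Assumption~\ref{a:cover} below.

\paragraph{Seed:} Call the critic on $\pi$. Let $p=\Play(d^\pi)$, where $Z(s)$ is the simplex over $\cA$ and $f_i=\ip{p-\pi}{\hat A_i}$. For a function $w:\cS\to[0,1]$, write
\[
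\pi_w=\pi+w\,(p-\pi).
\]
Start from the constant function $w_0=b_0$.

\paragraph{Growth:} For $g=0,\dots,G-1$, call the critic on $\pi_{w_g}$ and use its output to form
\[
\hat h_i=\frac{w_g}{b_g}\ip{p-\pi}{\hat A_i},\qquad f_i(s,z)=z\,\hat h_i(s).
\]
Let $z_0=\Play(d^{\pi_{w_g}})$ on $Z(s)=[0,1+4nb_g]$. Let $z=\Correct(z_0,\Gamma)$ for the family $\pi^z=\pi_{w_g(1+\theta z)}$. Set $w_{g+1}=w_g(1+\theta z)$. After the last step, return $\pi^+=\pi_{w_G}$.

\subsection{On-Policy Variant}\label{s:online}

Algorithm~\ref{alg:online} is designed for the stronger Assumption~\ref{a:overlap}, under which no growth phase is needed. Its constants are
\begin{equation}\label{e:onpar}
\begin{gathered}
\beta=\frac1{16\kappa^2+180\kappa|\cA|n},\qquad\alpha=\frac\beta\kappa,\qquad\Delta_k=3\Big(1-\frac\alpha6\Big)^k,\\
\gamma_k=\frac{\Delta_k}{8\kappa|\cA|},\qquad\mu_k=\frac{\beta\gamma_k}8,\qquad e_k^2=\frac{\alpha\gamma_k\Delta_k}{80},\qquad\xi_k=\frac{\alpha\Delta_k}{20\ell}.
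\end{gathered}
\end{equation}
In round $k$ it follows $\pi=\pi_k$ throughout, and uses the signals of $F_{\Delta_k}$ and the tolerance $\xi_k$.

\paragraph{Planning:} Call the critic once, with accuracy $e_k$. Use the game with $y_i=\hat J_i$ and $f_i=\beta\ip{p-\pi}{\hat A_i}$ on the simplex. Add one index with offset $\min_i\hat J_i+\alpha\Delta_k$ and zero payoff, which caps the planned gain. Let $\bar p=\Play(d^\pi)$, run with the response
\begin{equation}\label{e:barrier}
p_\lambda(\cdot|s)=\arg\max_p\Big\{\sum_{i=0}^m\lambda_i\ip{p-\pi}{\hat A_i}-\mu_k\sum_a\frac{(p(a)-\pi(a|s))^2}{\pi(a|s)}+\gamma_k\sum_a\ln p(a)\Big\}.
\end{equation}

\paragraph{Correction:} Drop the added index. Put $h_i=\beta\ip{\bar p-\pi}{\hat A_i}$ and $\pi^z=\pi+\beta z(\bar p-\pi)$. Let $z=\Correct(1,1/16)$ and $\pi_{k+1}=\pi^z$. To sample from $d^{z_j}$ without executing $\pi^{z_j}$, take one step with $\pi$ to a state $s_0$, take $n$ more, and return
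\begin{equation}\label{e:is}
s=s_n,\qquad W=\prod_{t=0}^{n-1}\frac{\pi^{z_j}(a_t|s_t)}{\pi(a_t|s_t)} .
\end{equation}

\section{Assumptions and Main Results}

The main theorem uses the distribution mismatch condition of conservative policy iteration.

\begin{assump}[\textbf{Coverage}]\label{a:cover}
For some $\kappa\ge1$, every policy $\pi$ satisfies $d^{\pi^*}\le\kappa d^\pi$ and $d^{\bar\pi}\le\kappa d^\pi$.
\end{assump}

\begin{remark}
A discounted CMDP with discount $1-1/H$ and initial law $d_{\rm init}$ is the average-reward CMDP that restarts from $d_{\rm init}$ with probability $1/H$. There one can take $\tau=\lceil2H\rceil$ and $\kappa=H\max_{\pi\in\{\pi^*,\bar\pi\}}\|d^\pi/d_{\rm init}\|_\infty$.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:mix}--\ref{a:cover} hold, and let $\eps,\zeta\in(0,1)$. Set
\[
\Delta=\frac{\delta\eps}6,\qquad e=\frac{\Delta}{72\kappa\ell},\qquad\xi=\frac{\Delta}{32\kappa\ell^2},\qquad K=\Big\lceil32\kappa n\ln\frac4\Delta\Big\rceil,\qquad\zeta'=\frac{\zeta}{K(G+1)(\ell+2)},
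\]
where $\ell=\cO(\ln(\kappa\tau/\Delta))$ is the least positive integer satisfying~\eqref{e:basic}. Run Algorithm~\ref{alg:grow} with any exploring critic of accuracy $e$. With probability at least $1-\zeta$, its output satisfies
\[
J_r(\pi_K)\ge J^*-\eps\qquad\text{and}\qquad J_{c_i}(\pi_K)\ge0\quad\text{for all }i.
\]
The algorithm makes $\cO(\kappa\tau^2\ell^5)$ critic calls. Outside these calls it uses $\tO(\kappa^3\tau^5\delta^{-2}\eps^{-2})$ transitions, where $\tO$ hides powers of $\ell$ and a factor $\ln((m+2)/\zeta)$.

If only $\pi^*$ is covered, the gap is at most $3\eps/2$ and each constraint is violated by at most $\delta\eps/2$.
\end{theorem}

For the on-policy variant we use a transition condition of the type introduced by \citet{Munos03}. It implies $d^{\pi'}\le\kappa d^\pi$ for all pairs of policies.

\begin{assump}[\textbf{Overlap}]\label{a:overlap}
For some $\kappa\ge1$, we have $P(\cdot|s,a)\le\kappa d^\pi$ for all $s$, $a$ and $\pi$.
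\end{assump}

\begin{theorem}\label{thm:online}
Let Assumptions~\ref{a:mix}, \ref{a:slater} and~\ref{a:overlap} hold, and let $\eps,\zeta\in(0,1)$. Let $\ell$ be the least positive integer with $R\iota\le\alpha\delta\eps/(960\ell)$, let $K$ be the first index with $\Delta_K\le\delta\eps/6$, and put $\zeta'=\zeta/(K(\ell+3))$. Then
\[
\ell=\cO\Big(\ln\frac{2\kappa\tau|\cA|}{\delta\eps}\Big),\qquad K=\cO\big(\kappa^2(\kappa+|\cA|\tau\ell)\,\ell\big).
\]
Algorithm~\ref{alg:online}, with any on-policy critic, executes only $\pi_0,\dots,\pi_K$ and makes $K$ critic calls. With probability at least $1-\zeta$, for every $k\le K$,
\[
J^*-J_r(\pi_k)\le6\Delta_k/\delta,\qquad\text{and $\pi_k$ is feasible whenever }\Delta_k\le\delta/3 .
\]
\end{theorem}

In the two corollaries, $\tO$ hides polynomial factors in $\kappa,\tau,|\cA|,1/\delta$, the constants of the critic, and logarithms of $T,1/\eps,m,1/\zeta$.

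\begin{corollary}[\textbf{Control at the Cost of Evaluation}]\label{cor:rate}
Suppose a critic call of accuracy $e$ uses $\tO(e^{-q})$ transitions, for a fixed $q\ge2$.
\begin{enumerate}[label=(\alph*),nosep]
\item In Theorem~\ref{thm:main}, the total number of transitions is $\tO(\eps^{-q})$.
\item In Theorem~\ref{thm:online} with $\eps=1/T$, let $\pi_{(t)}$ be the policy executed at time $t\le T$. With probability at least $1-\zeta$, we have $J^*-J_r(\pi_{(t)})\le\tO(t^{-1/q})$ for all such $t$, and
\[
\sum_{t\le T}\big(J^*-J_r(\pi_{(t)})\big)_+=\tO(T^{1-1/q}),\qquad\#\{t\le T:\pi_{(t)}\text{ is infeasible}\}=\tO(1).
\]
\end{enumerate}
\end{corollary}

\begin{corollary}[\textbf{Deep ReLU Critics}]\label{cor:relu}
Let $\cS=[0,1]^D$, and suppose all functions $Q_u^\pi(\cdot,a)$ lie in one H\"older ball of smoothness $\varsigma$. Least squares over deep ReLU networks gives critics of both kinds for which Corollary~\ref{cor:rate} holds with $q=2+D/\varsigma$.
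\end{corollary}

\begin{remark}[\textbf{Optimality}]
The regret exponent in Corollary~\ref{cor:relu} is $(\varsigma+D)/(2\varsigma+D)$. This is already the minimax exponent for smooth contextual bandits without a margin condition \citep{RZ10,HKM22}, which form the case $\tau=\kappa=1$, $m=0$.
\end{remark}

\begin{remark}[\textbf{Comparison with Hierarchical MLMC}]
The finite ergodic CMDPs of \citet{NA26} satisfy Assumption~\ref{a:overlap} with $\kappa=1/\min_{\pi,s}d^\pi(s)$. A critic whose mean-squared error decays inversely with its sample size has $q=2$. For such a critic, the rate $\tO(t^{-1/2})$ holds for the current policy, with high probability and eventually with exact feasibility. No debiasing is used and there is no policy approximation error. If the critic has an error floor $e_{\min}$, both theorems apply as long as the accuracies they request are at least $e_{\min}$. For Theorem~\ref{thm:main} this means $\eps\ge432\kappa\ell e_{\min}/\delta$. On large state spaces, coverage and their assumptions on the policy class are not comparable.
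\end{remark}

\begin{remark}[\textbf{Inputs and Computation}]
Our algorithms need upper bounds on $\tau$ and $\kappa$. Using $\lceil\ln(1/\eps)\rceil$ for both is valid for all sufficiently small $\eps$ and costs polylogarithmic factors. A policy is stored as the list of earlier critics and vectors $\lambda_t$, rather than as a fixed parameter vector. The games still take polynomially many steps in $1/\eps$, but these steps only evaluate stored critics at visited states.
\end{remark}

\section{Proof Sketch}

The argument has five steps.
\begin{enumerate}[nosep]
\item Convert a bound on $F_\Delta$ into \textbf{optimality and feasibility}.
\item Solve \textbf{one-step games} with a sample size logarithmic in $m$.
\item Show that the \textbf{correction loop} recovers the planned value when the state distribution is stable.
\item Show that \textbf{growth} preserves the gain per unit step.
\item For the \textbf{on-policy variant}, also maintain enough probability on the actions of every good policy.
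\end{enumerate}
Complete proofs are in the appendices. Lemmas~\ref{lem:correct}, \ref{lem:grow} and~\ref{lem:invariant} are stated on the event that all critic calls, estimates $\hat J$ and runs of \Play{} meet their guarantees.

\paragraph{Step 1. Optimality and Feasibility:}
Stationary state-action distributions are described by linear flow equations, so they form a convex set. For $\Delta\le\delta/3$, let $\pi^\Delta$ be the policy whose state-action distribution mixes those of $\pi^*$ and $\bar\pi$, with weight $3\Delta/\delta$ on $\bar\pi$.

\begin{lemma}[\textbf{Exact Penalty}]\label{lem:penalty}
Let $\Delta\le\delta/3$. If $F_\Delta(\pi)\ge F_\Delta(\pi^\Delta)-\Delta$, then $\pi$ is feasible and has gap at most $6\Delta/\delta$. If $F_\Delta(\pi)\ge F_\Delta(\pi^*)-\Delta$, then $\pi$ has violation at most $3\Delta$ and gap at most $9\Delta/\delta$.
\end{lemma}

\paragraph{Step 2. One-Step Games:}
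Each sample is drawn after the response it tests has been chosen. Hence no uniform convergence over selections is needed.

\begin{lemma}[\textbf{Game Bound}]\label{lem:game}
With probability at least $1-\zeta'$, the output of $\Play(d)$ satisfies
\[
U(d,\bar z)\ge\frac1N\sum_{t,i}\lambda_{t,i}U_i(d,z_{\lambda_t})-\xi .
\]
With best responses, it follows that $U(d,\bar z)\ge U(d,z)-\xi$ for every selection $z$.
\end{lemma}

\paragraph{Step 3. Correction:}
Call the family $(\pi^z)$ \emph{$\Gamma$-stable} if the following holds whenever each of $z,z'$ is either $0$ or within $8\Gamma$ of $z_0$ in supremum norm: there is a function $\varphi$ with
\[
\|\varphi-1\|_\infty\le\Gamma\|z-z'\|_\infty,\qquad\|d^z-\varphi\,d^{z'}\|_1\le\iota .
\]

\begin{lemma}[\textbf{Correction Bound}]\label{lem:correct}
For a $\Gamma$-stable family, the output $z$ of $\Correct(z_0,\Gamma)$ satisfies $U(d^z,z)\ge U(d^0,z_0)-2\ell\xi$.
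\end{lemma}
The function $\varphi$ appears only in the analysis. It witnesses that one small change repairs all objectives together, so no conditioning of the constraints enters. The next lemma provides stability without any coverage assumption.

\begin{lemma}[\textbf{Multiplicative Perturbations}]\label{lem:dom}
Suppose $\pi'\ge(1-\sigma)\pi$ pointwise, with $0\le n\sigma\le1/2$. Then $\|d^\pi-d^{\pi'}\|_1\le2n\sigma+\iota$, and there is $\varphi:\cS\to[0,1+2n\sigma]$ with $\|d^\pi-\varphi\,d^{\pi'}\|_1\le\iota$. If also $\pi\ge(1-\sigma)\pi'$, one can choose $|\varphi-1|\le2n\sigma$.
\end{lemma}

\paragraph{Step 4. Growth:}
Fix a round of Algorithm~\ref{alg:grow} and define
\[
S_g=\min_i\Big\{y_i+\frac{J_i(\pi_{w_g})-J_i(\pi)}{b_g}\Big\}.
\]
Applying~\eqref{e:pdl} from $\pi_w$ back to $\pi$ gives
\begin{equation}\label{e:swap}
J_i(\pi_w)-J_i(\pi)=\bE_{d^\pi}\big[w\ip{p-\pi}{A_i^{\pi_w}}\big].
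\end{equation}
The right side uses the advantage of the \emph{current} policy, and $d^\pi$ is almost dominated by $d^{\pi_w}$. So, to first order, we can gain a further fraction $\theta$ of everything gained so far by increasing $w$ in proportion to $w\,d^\pi/d^{\pi_w}$. This is a small multiplicative change, and Step~3 applies to it.

\begin{lemma}[\textbf{Seed and Growth Bounds}]\label{lem:grow}
We have $0<w_g\le2b_g$ for all $g$. For every policy $\pi^\circ$ with $d^{\pi^\circ}\le\kappa d^\pi$,
\[
S_0\ge F_\Delta(\pi^\circ)/\kappa-4e-3\xi,\qquad S_{g+1}\ge S_g-\theta(14e+4\ell\xi).
\]
\end{lemma}
Since $\theta G=\ell$, the total loss is only logarithmically larger than the error of one critic fit. The final step size $\beta$ is of order $1/(\tau\ell)$, so each round removes a fraction $\beta/\kappa$ of the gap, up to this loss.

\paragraph{Step 5. On-Policy Variant:}
An on-policy critic says little about actions that are rarely taken. We track this through
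\[
C(\pi^\circ,\pi)=\bE_{d^{\pi^\circ}}\sum_a\frac{\pi^\circ(a|s)}{\pi(a|s)} .
\]
\begin{lemma}[\textbf{On-Policy Invariant}]\label{lem:invariant}
Let $\omega_k=\alpha\beta\gamma_k/2$. In Algorithm~\ref{alg:online}, for all $k\le K$ and all policies $\pi^\circ$,
\[
F_{\Delta_k}(\pi^\circ)-F_{\Delta_k}(\pi_k)+\omega_kC(\pi^\circ,\pi_k)\le\Delta_k .
\]
\end{lemma}
Appendix~\ref{app:main} combines these lemmas to prove both theorems.

\section{Conclusion}

Under coverage, constraints do not force polynomially many policy evaluations. A polylogarithmic number suffices however many constraints there are, so each critic can be trained to full accuracy by any method. We have not optimized the powers of $\kappa$, $\tau$ and $\ell$, and we prove no lower bound on the number of calls. It remains open whether the on-policy guarantee holds under Assumption~\ref{a:cover} alone.

\clearpage
\appendix
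\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Pseudocode}\label{app:code}

\begin{algorithm}[H]
\caption{Seed-and-Grow Policy Iteration (Section~\ref{s:grow})}\label{alg:grow}
\begin{algorithmic}[1]
\State Let $\pi_0$ be uniform
\For{$k=0,\dots,K-1$}
\State $\pi\gets\pi_k$; estimate $\hat J$; $y\gets\hat J/\kappa$; call the critic on $\pi$
\State $p\gets\Play(d^\pi)$ on the simplex; $w_0\gets b_0$
\For{$g=0,\dots,G-1$}
\State Call the critic on $\pi_{w_g}$ and form $\hat h$
\State $z_0\gets\Play(d^{\pi_{w_g}})$ on $[0,1+4nb_g]$
\State $w_{g+1}\gets w_g\big(1+\theta\,\Correct(z_0,\Gamma)\big)$
\EndFor
\State $\pi_{k+1}\gets\pi_{w_G}$
\EndFor
\State \Return $\pi_K$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{On-Policy Variant (Section~\ref{s:online})}\label{alg:online}
\begin{algorithmic}[1]
\State Let $\pi_0$ be uniform
\For{$k=0,\dots,K-1$}
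\State Estimate $\hat J$; call the critic on $\pi_k$ with accuracy $e_k$
\State $\bar p\gets\Play(d^{\pi_k})$ with the added index and the response~\eqref{e:barrier}
\State $z\gets\Correct(1,1/16)$ with the sampler~\eqref{e:is}
\State $\pi_{k+1}\gets\pi_k+\beta z(\bar p-\pi_k)$
\EndFor
\State Follow $\pi_K$ from then on
\end{algorithmic}
\end{algorithm}

\section{Optimality and Feasibility: Proof of Lemma~\ref{lem:penalty}}

Suppose first that $\min_iJ_{c_i}(\pi)=-x<0$. Mix the state-action distributions of $\pi$ and $\bar\pi$, with weight $x/(x+\delta)$ on $\bar\pi$. The result is feasible and has reward at least $\delta J_r(\pi)/(x+\delta)$. Since $J^*\le1$, this gives $\delta J_r(\pi)\le\delta J^*+x$. By~\eqref{e:F},
\begin{equation}\label{e:viol}
3F_\Delta(\pi)\le\delta J^*-6\Delta-x .
\end{equation}
Also, $3F_\Delta(\pi)\le\delta J_r(\pi)$ for every $\pi$.

The policy $\pi^\Delta$ has all constraint values at least $3\Delta$ and reward at least $J^*-3\Delta/\delta$. So $3F_\Delta(\pi^\Delta)\ge\delta J^*-3\Delta$, and the first hypothesis gives $3F_\Delta(\pi)\ge\delta J^*-6\Delta$. This bounds the gap by $6\Delta/\delta$ and, by~\eqref{e:viol}, rules out $x>0$.

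Similarly $3F_\Delta(\pi^*)\ge\delta J^*-6\Delta$, and the second hypothesis gives $3F_\Delta(\pi)\ge\delta J^*-9\Delta$. The gap is then at most $9\Delta/\delta$, and $x\le3\Delta$. \qed

\section{One-Step Games: Proof of Lemma~\ref{lem:game}}

Let $M\le m+2$ be the number of indices, and let $\bE_t$ condition on everything before the $t$-th draw. Since $\xi\le R$, we have $\|L_t\|_\infty\le7R^2/\xi$, so $3\eta\|L_t\|_\infty\le1$. Moreover $\bE_t\|L_t\|_\infty^2\le R^2\,\bE_t(1+W_t)^2\le8R^2$.

Fix $i$ and put $Y_t=L_{t,i}-\lambda_t\cdot L_t+\eta\sum_j\lambda_{t,j}L_{t,j}^2$. We use $\exp(x)\le1+x+x^2$ for $x\le1$ twice. First, telescoping the normalizing constants of $\lambda_t$ gives
\[
\frac1M\exp\Big(-\eta\sum_tL_{t,i}\Big)\le\prod_t\sum_j\lambda_{t,j}\exp(-\eta L_{t,j})\le\exp\Big(\sum_t\Big[-\eta\lambda_t\cdot L_t+\eta^2\sum_j\lambda_{t,j}L_{t,j}^2\Big]\Big),
\]
that is, $\sum_tY_t\ge-\eta^{-1}\ln M$.

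Second, $|Y_t|\le3\|L_t\|_\infty\le1/\eta$. Hence $\exp\big(\sum_{t'\le t}[\eta Y_{t'}-\eta\bE_{t'}Y_{t'}-\eta^2\bE_{t'}Y_{t'}^2]\big)$ is a supermartingale. With probability at least $1-\zeta'/M$,
\[
\sum_tY_t\le\sum_t\bE_tY_t+72\eta NR^2+\eta^{-1}\ln(M/\zeta').
\]
Combining the two bounds and taking a union bound over $i$, we get, for all $i$,
\[
\frac1N\sum_t\bE_t[\lambda_t\cdot L_t-L_{t,i}]\le80\eta R^2+\frac{\ln(M^2/\zeta')}{\eta N}\le\frac\xi2 .
\]
The inequality $(W-x)_+\le W^2/(4x)$ with $x=6R/\xi$ gives
\[
\big|\bE_tL_{t,j}-U_j(d,z_{\lambda_t})\big|\le R\iota+\xi/8\le\xi/4 .
\]
Since $U_i(d,\cdot)$ is affine, $N^{-1}\sum_tU_i(d,z_{\lambda_t})=U_i(d,\bar z)$. This proves the first claim. For best responses, $\sum_i\lambda_{t,i}U_i(d,z_{\lambda_t})\ge\sum_i\lambda_{t,i}U_i(d,z)\ge U(d,z)$ for every selection $z$. \qed

\section{Correction: Proofs of Lemmas~\ref{lem:correct} and~\ref{lem:dom}}

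\begin{proof}[\textbf{Proof of Lemma~\ref{lem:correct}}]
All iterates satisfy $\|z_j\|_\infty\le2$, so all payoffs are bounded by $R$. Put $z_{-1}=0$. For $0\le j<\ell$, stability gives $\varphi_j$ with
\[
\|d^{z_{j-1}}-\varphi_jd^{z_j}\|_1\le\iota,\qquad\|\varphi_j-1\|_\infty\le\Gamma\|z_j-z_{j-1}\|_\infty .
\]
The function $\varphi_jz_j$ is a selection in~\eqref{e:correct}. Indeed, $\|\varphi_jz_j-z_j\|_\infty$ is at most $\frac94\Gamma\le\rho_0$ for $j=0$, and at most $2\Gamma\rho_{j-1}\le\rho_j$ for $j\ge1$. Lemma~\ref{lem:game} therefore gives
\[
U(d^{z_j},z_{j+1})\ge U(d^{z_j},\varphi_jz_j)-\xi\ge U(d^{z_{j-1}},z_j)-R\iota-\xi .
\]
Summing over $j$ yields $U(d^{z_{\ell-1}},z_\ell)\ge U(d^0,z_0)-\frac98\ell\xi$. Stability also gives $\|d^{z_\ell}-d^{z_{\ell-1}}\|_1\le\iota+\Gamma\rho_{\ell-1}\le2\iota$. Replacing $d^{z_{\ell-1}}$ by $d^{z_\ell}$ thus costs at most $2R\iota\le\xi/4$.
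\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dom}}]
Let $x=(1-\sigma)^n$. Then $x\ge1-n\sigma\ge1/2$ and $1/x\le1+2n\sigma$. Since $P^{\pi'}\ge(1-\sigma)P^\pi$,
\[
d^\pi(P^{\pi'})^n\ge x\,d^\pi(P^\pi)^n=x\,d^\pi .
\]
By~\eqref{e:mix}, the left side is within total variation $2^{-\ell}$ of $d^{\pi'}$. Let $f,f'$ be the densities of $d^\pi,d^{\pi'}$ with respect to their sum. We have shown $\int(xf-f')_+\le2^{-\ell}$. It follows that $\|d^\pi-d^{\pi'}\|_1=2\int(f-f')_+\le2n\sigma+\iota$.

Put $\varphi=\min\{f/f',1/x\}$ where $f'>0$, and $\varphi=1$ elsewhere. Then $\int|f-\varphi f'|=\int(f-f'/x)_+\le2\cdot2^{-\ell}$. Under the additional hypothesis, symmetry gives $\int(xf'-f)_+\le2^{-\ell}$. Replacing $\varphi$ by $\max\{\varphi,x\}$ then adds at most $2^{-\ell}$ to the error, and the total is below $\iota$.
\end{proof}

\section{Seed and Growth: Proof of Lemma~\ref{lem:grow}}

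\paragraph{Size of the step.}
In growth step $g$, the function $z$ satisfies $-\frac12\le z\le1+4nb_g+8\Gamma$. Hence $w_{g+1}>0$, and
\[
\frac{w_{g+1}}{b_{g+1}}=\frac{w_g}{b_g}\cdot\frac{1+\theta z}{1+\theta}\le\frac{w_g}{b_g}\exp(4n\theta b_g+8\Gamma\theta).
\]
Now $\sum_{g<G}\theta b_g=b_G-b_0\le\beta$ and $\theta G=\ell$. The exponents therefore sum to at most $\frac18+\frac12<\ln2$. So $w_g\le2b_g\le1/16$. This holds deterministically, and it shows that all policies used by the algorithm are well defined.

\paragraph{Seed.}
Let $\phi\in[0,1]$ be the density of $d^{\pi^\circ}/\kappa$ with respect to $d^\pi$, and define the policy $p^\circ=\pi+\phi(\pi^\circ-\pi)$. By~\eqref{e:pdl},
\begin{equation}\label{e:comp}
\bE_{d^\pi}\ip{p^\circ-\pi}{A_i^\pi}=\frac{J_i(\pi^\circ)-J_i(\pi)}\kappa .
\end{equation}
With the true advantages, $p^\circ$ thus has value at least $F_\Delta(\pi^\circ)/\kappa-\xi$ in the seed game. Replacing $A_i^\pi$ by $\hat A_i$ changes the value of any policy by at most $2e$. By Lemma~\ref{lem:game},
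\[
\min_i\big\{y_i+\bE_{d^\pi}\ip{p-\pi}{A_i^\pi}\big\}\ge F_\Delta(\pi^\circ)/\kappa-4e-2\xi .
\]
By~\eqref{e:pdl}, $S_0$ is the left side with $d^\pi$ replaced by $d^{\pi_{w_0}}$. Lemma~\ref{lem:dom} with $\sigma=b_0$ gives $\|d^\pi-d^{\pi_{w_0}}\|_1\le2nb_0+\iota\le2\iota$. The integrand is bounded by $R/4$, so the replacement costs at most $\xi$.

\paragraph{Stability.}
Fix $g$ and write $w=w_g$ and $b=b_g$. The family used by \Correct{} is $\pi^z=\pi_w+\theta z\,w(p-\pi)$, so $d^0=d^{\pi_w}$. Since $w\le1/2$,
\[
|w(p-\pi)|\le wp+w\pi\le\pi_w .
\]
If $\|z\|_\infty,\|z'\|_\infty\le2$, then $\pi^z,\pi^{z'}\ge\pi_w/2$. Hence
\[
|\pi^z-\pi^{z'}|\le\sigma\min\{\pi^z,\pi^{z'}\},\qquad\sigma=2\theta\|z-z'\|_\infty .
\]
Here $n\sigma\le1/8$ and $2n\sigma=\Gamma\|z-z'\|_\infty$. By Lemma~\ref{lem:dom}, the family is $\Gamma$-stable.

\paragraph{One growth step.}
Let $h_i=(w/b)\ip{p-\pi}{A_i^{\pi_w}}$. Write $U$ and $\hat U$ for the game values defined by $h$ and $\hat h$. Since $w\le2b$,
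\[
|h_i|,|\hat h_i|\le R/2,\qquad\bE_{d^0}|\hat h_i-h_i|\le4e .
\]
Identity~\eqref{e:swap} says that $S_g=U(d^\pi,1)$.

We have $\pi_w\ge(1-2b)\pi$. So Lemma~\ref{lem:dom} gives $\varphi:\cS\to[0,1+4nb]$ with $\|d^\pi-\varphi d^0\|_1\le\iota$. This $\varphi$ is a selection in the game that defines $z_0$, and $1+4nb\le9/8$. By Lemmas~\ref{lem:correct} and~\ref{lem:game}, the corrected function $z$ satisfies
\begin{align*}
\hat U(d^z,z)&\ge\hat U(d^0,z_0)-2\ell\xi\ge\hat U(d^0,\varphi)-(2\ell+1)\xi\\
&\ge U(d^0,\varphi)-\tfrac92e-(2\ell+1)\xi\ge S_g-\tfrac12R\iota-\tfrac92e-(2\ell+1)\xi .
\end{align*}
By stability, $d^z$ is within $\iota$ in $\|\cdot\|_1$ of a nonnegative measure bounded by $\frac98d^0$. Thus $\bE_{d^z}|\hat h_i-h_i|\le\frac92e+R\iota$. Since $|z|\le2$,
\begin{equation}\label{e:gain}
U(d^z,z)\ge\hat U(d^z,z)-9e-2R\iota\ge S_g-14e-4\ell\xi .
\end{equation}
By~\eqref{e:pdl}, $J_i(\pi^z)-J_i(\pi_w)=\theta b\,\bE_{d^z}[zh_i]$. Therefore
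\[
y_i+\frac{J_i(\pi^z)-J_i(\pi)}{(1+\theta)b}
=\frac1{1+\theta}\Big[y_i+\frac{J_i(\pi_w)-J_i(\pi)}b\Big]+\frac\theta{1+\theta}\,U_i(d^z,z).
\]
Taking the minimum over $i$ and using~\eqref{e:gain} gives $S_{g+1}\ge S_g-\theta(14e+4\ell\xi)$. \qed

\section{On-Policy Analysis: Proof of Lemma~\ref{lem:invariant}}\label{app:online}

For $k=0$, the values of $F_{\Delta_0}$ differ by at most $2$, and $\omega_0C(\pi^\circ,\pi_0)=\omega_0|\cA|\le1$. So the claim holds with $\Delta_0=3$.

Assume the claim for $k$. Drop the subscript $k$, and write $F=F_\Delta$, $d=d^\pi$ and $\pi^+=\pi_{k+1}$. Every action has positive probability under $\pi$, because $\pi_0$ is uniform and each update keeps a fraction at least $1-3\beta/2$ of the old policy. Define
\[
X(p)=\bE_d\sum_a\frac{(p-\pi)^2}{\pi}.
\]
By Cauchy--Schwarz, every policy $p$ satisfies
\begin{equation}\label{e:cs}
\bE_d\big|\ip{p-\pi}{\hat A_i-A_i^\pi}\big|\le e\sqrt{X(p)} .
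\end{equation}

\paragraph{The planning inequality.}
Let $V(p)$ be the value of $p$ in the planning game, including the added index. Let $\psi_\lambda(p)$ be the sum of the first two terms in~\eqref{e:barrier}. It is concave in $p$. First-order optimality of $p_\lambda$ gives, at each state and for each $p$,
\[
\psi_\lambda(p)+\gamma\sum_a\frac{p}{p_\lambda}\le\psi_\lambda(p_\lambda)+\gamma|\cA| .
\]
Multiply by $\beta$, integrate against $d$, add $\lambda\cdot y$, and average over $\lambda=\lambda_1,\dots,\lambda_N$. Using Lemma~\ref{lem:game} and the convexity of $X$ and of $x\mapsto1/x$, we obtain, for all policies $p$ simultaneously,
\begin{equation}\label{e:plan}
V(p)-\beta\mu X(p)+\beta\gamma\,\bE_d\sum_a\frac p{\bar p}\le V(\bar p)-\beta\mu X(\bar p)+\beta\gamma|\cA|+\xi .
\end{equation}

\paragraph{Validity of the correction.}
Take $p=\pi$ in~\eqref{e:plan}. The added index ensures $V(\bar p)\le V(\pi)+\alpha\Delta$. Since $\beta\gamma|\cA|=\alpha\Delta/8$ and $\xi\le\alpha\Delta/20$, we get $\beta\mu X(\bar p)\le\frac54\alpha\Delta$. By~\eqref{e:onpar}, this reads $\beta^2X(\bar p)\le80\beta|\cA|$.

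All iterates of $\Correct(1,1/16)$ lie in $[\frac12,\frac32]$. They therefore satisfy
\[
X(\pi^z)\le\tfrac94\beta^2X(\bar p)\le180\beta|\cA|\le1/(\kappa n).
\]
By Lemma~\ref{lem:is}, \eqref{e:is} is a sampler. By Lemma~\ref{lem:overlap} and $\kappa^2\beta\le1/16$, the family is $\frac1{16}$-stable. So Lemma~\ref{lem:correct} applies.

Lemma~\ref{lem:overlap} also gives $z\,d^{\pi^+}\le\frac32(1+\frac3{32})d\le2d$. Combining this with~\eqref{e:pdl}, \eqref{e:cs} and $|\hat J_i-J_i(\pi)|\le\xi$ yields
\begin{equation}\label{e:real}
F(\pi^+)\ge V(\bar p)-(2\ell+1)\xi-2\beta e\sqrt{X(\bar p)}
\ge V(\bar p)-\beta\mu X(\bar p)-\frac{\beta e^2}\mu-(2\ell+1)\xi .
\end{equation}

\paragraph{The comparator.}
Fix $\pi^\circ$ and define $p^\circ=\pi+\phi(\pi^\circ-\pi)$ as in~\eqref{e:comp}. From $\phi^2\le\phi$, $p^\circ\ge\phi\pi^\circ$ and $\pi^+\ge\beta\bar p/2$, we get
\begin{equation}\label{e:cov}
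X(p^\circ)\le\frac{C(\pi^\circ,\pi)}\kappa,\qquad\beta\gamma\,\bE_d\sum_a\frac{p^\circ}{\bar p}\ge\omega\,C(\pi^\circ,\pi^+).
\end{equation}
We also have
\begin{align*}
V(p^\circ)&\ge(1-\alpha)F(\pi)+\alpha F(\pi^\circ)-\xi-\beta e\sqrt{X(p^\circ)}\\
&\ge(1-\alpha)F(\pi)+\alpha F(\pi^\circ)-\xi-\beta\mu X(p^\circ)-\frac{\beta e^2}{4\mu}.
\end{align*}
For the indices $0,\dots,m$, the first inequality follows from~\eqref{e:comp} and~\eqref{e:cs}. For the added index, it follows from $F(\pi^\circ)-F(\pi)\le\Delta$, which holds by induction.

Insert $p=p^\circ$ into~\eqref{e:plan}, and use~\eqref{e:real}, \eqref{e:cov} and $2\beta\mu/\kappa=\omega/2$. This gives
\[
F(\pi^\circ)-F(\pi^+)+\omega C(\pi^\circ,\pi^+)\le(1-\alpha)\big(F(\pi^\circ)-F(\pi)\big)+\frac\omega2C(\pi^\circ,\pi)+E,
\]
where
\[
E=\beta\gamma|\cA|+\frac{10e^2}\gamma+(2\ell+3)\xi\le\Big(\frac18+\frac18+\frac14\Big)\alpha\Delta .
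\]
Since $\alpha\le1/2$, the induction hypothesis bounds the right side by $(1-\alpha/2)\Delta_k$.

Finally, $\omega_{k+1}\le\omega_k$ and $0\le F_{\Delta_{k+1}}-F_{\Delta_k}\le2(\Delta_k-\Delta_{k+1})=\alpha\Delta_k/3$. The left side of the claim for $k+1$ is therefore at most $(1-\alpha/6)\Delta_k=\Delta_{k+1}$. \qed

\section{Proofs of the Main Results}\label{app:main}

In both algorithms, each critic call, estimate $\hat J$ or run of \Play{} fails with probability at most $\zeta'$, given that no earlier one has failed. There are at most $\zeta/\zeta'$ of them. We work on the event that none fails.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Take $\pi^\circ=\pi^\Delta$. Its state distribution is a mixture of $d^{\pi^*}$ and $d^{\bar\pi}$, so $d^{\pi^\circ}\le\kappa d^\pi$ for every $\pi$. In each round, Lemma~\ref{lem:grow} and $\theta G=\ell$ give
\[
S_G\ge F_\Delta(\pi^\circ)/\kappa-18\ell e-7\ell^2\xi .
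\]
Put $\alpha=\beta/\kappa$. For every $i$, since $y_i\le J_i(\pi)/\kappa+\xi$,
\[
J_i(\pi^+)\ge J_i(\pi)+\beta(S_G-y_i)\ge(1-\alpha)J_i(\pi)+\alpha F_\Delta(\pi^\circ)-\beta(18\ell e+8\ell^2\xi).
\]
The subtracted term equals $\alpha\Delta/2$. Hence
\[
F_\Delta(\pi^\circ)-F_\Delta(\pi_{k+1})\le(1-\alpha)\big(F_\Delta(\pi^\circ)-F_\Delta(\pi_k)\big)+\alpha\Delta/2 .
\]
The initial difference is at most $2$. After $K$ rounds it is at most $2\exp(-\alpha K)+\Delta/2\le\Delta$, and Lemma~\ref{lem:penalty} gives optimality and feasibility. Taking $\pi^\circ=\pi^*$ proves the last assertion of the theorem.

There are $K(G+1)$ critic calls, with $K=\cO(\kappa\tau\ell^2)$ and $G=64\tau\ell^3$. Each is accompanied by $\cO(\ell Nn)$ other transitions, and $N=\tO(\kappa^2\tau^2\Delta^{-2})$. This gives both counts.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:online}}]
For $k<K$ we have $\Delta_k>\delta\eps/6$, so~\eqref{e:basic} holds with $\xi=\xi_k$. The bounds on $\ell$ and $K$ follow from their definitions. If $\Delta_k>\delta/3$, the bound on the gap is trivial. Otherwise, apply Lemma~\ref{lem:invariant} with $\pi^\circ=\pi^{\Delta_k}$, and then Lemma~\ref{lem:penalty}.
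\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rate}}]
Part (a) follows from the counts in Theorem~\ref{thm:main}. For part (b), round $k$ has length at most $B\Delta_k^{-q}$ with $B=\tO(1)$, because $q\ge2$. If time $t$ lies in round $k<K$, then $t\le KB\Delta_k^{-q}$, that is, $\Delta_k\le(KB/t)^{1/q}$. By Theorem~\ref{thm:online}, the gap of $\pi_{(t)}$ is at most $6\delta^{-1}(KB/t)^{1/q}$, and $\pi_{(t)}$ is feasible once $t\ge KB(3/\delta)^q$. After the last round, the policy is feasible and has gap at most $1/T$. Summing over $t$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:relu}}]
We use the approximation and covering bounds of \citet{SH20}. For every $e>0$, they provide a class of sparse ReLU networks, of depth $\cO(\ln(1/e))$ and with $\tO(e^{-D/\varsigma})$ nonzero weights, with two properties. It approximates the H\"older ball uniformly to within $e$, and it has a uniform $e$-net of log-cardinality $\tO(e^{-D/\varsigma})$. Take one element of the net for each action, clip to $[-6\tau,6\tau]$, and apply Lemma~\ref{lem:ls}.
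\end{proof}

\section{Technical Lemmas}

\begin{lemma}[\textbf{Stability Under Overlap}]\label{lem:overlap}
Under Assumptions~\ref{a:mix} and~\ref{a:overlap}, if $\sup_s\|\pi'(\cdot|s)-\pi(\cdot|s)\|_\TV\le\sigma$, then $|d^{\pi'}-d^\pi|\le\kappa^2\sigma\,d^\pi$.
\end{lemma}
\begin{proof}
Fix a set $E\subseteq\cS$, and let $A$ be the advantage of $\pi$ for the signal $\mathbf 1\{s\in E\}$. Then $\max_aA\ge0\ge\min_aA$. Let $\pi_{\max}$ and $\pi_{\min}$ choose maximizing and minimizing actions. By overlap and~\eqref{e:pdl},
\begin{align*}
\bE_{d^{\pi'}}\max_aA&\le\kappa\big(d^{\pi_{\max}}(E)-d^\pi(E)\big)\le\kappa(\kappa-1)d^\pi(E),\\
-\bE_{d^{\pi'}}\min_aA&\le\kappa\big(d^\pi(E)-d^{\pi_{\min}}(E)\big)\le\kappa\,d^\pi(E).
\end{align*}
Using~\eqref{e:pdl} once more, $|d^{\pi'}(E)-d^\pi(E)|\le\sigma\,\bE_{d^{\pi'}}[\max_aA-\min_aA]\le\kappa^2\sigma d^\pi(E)$.
\end{proof}

\begin{lemma}[\textbf{Importance Sampling}]\label{lem:is}
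Under Assumptions~\ref{a:mix} and~\ref{a:overlap}, if $X(\pi^{z_j})\le1/(\kappa n)$, with $X$ as in Appendix~\ref{app:online}, then~\eqref{e:is} is a sampler for $d^{z_j}$.
\end{lemma}
\begin{proof}
Write $\pi'=\pi^{z_j}$. We have $\bE[W\psi(s_n)\mid s_0]=((P^{\pi'})^n\psi)(s_0)$, so~\eqref{e:mix} bounds the bias. Given the preceding history, each of $s_0,\dots,s_{n-1}$ has law at most $\kappa d^\pi$. Hence each factor of $W$ has conditional second moment at most $1+\kappa X(\pi')$. Thus $\bE W^2\le(1+1/n)^n\le3$.
\end{proof}

\begin{lemma}[\textbf{Medians}]\label{lem:median}
Suppose that, from any starting state and for each signal, a procedure meets either critic bound with accuracy $e$ and probability $9/10$. Then the pointwise median of $\cO(\ln((m+2)/\zeta'))$ successive runs meets it for all signals with accuracy $4e$ and probability $1-\zeta'$.
\end{lemma}
\begin{proof}
Let there be $M$ runs. By the Azuma--Hoeffding inequality and a union bound, at least $3M/4$ of them are accurate for each signal, with the stated probability. At any $(s,a)$, at least $M/2$ runs have absolute error at least that of the median, and at least $M/4$ of those are accurate. So the error of the median is pointwise at most $4/M$ times the sum of the errors of the accurate runs. The triangle inequality completes the proof.
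\end{proof}

\begin{lemma}[\textbf{Least-Squares Critics}]\label{lem:ls}
Let $\mathcal F$ be a finite class of functions bounded by $6\tau$, and suppose every $Q_u^\pi$ is uniformly within $e\le1$ of $\mathcal F$. Then there is an on-policy critic of accuracy $\cO(e)$ and an exploring critic of accuracy $\cO(\sqrt{|\cA|}\,e)$, each using $\tO(\tau^3e^{-2}\ln(2|\mathcal F|))$ transitions, where $\tO$ hides only logarithms.
\end{lemma}
\begin{proof}
Collect $M$ blocks. In each, follow $\pi$ for $n'$ steps to a state $s$ and take an action $a$. Draw $a$ from $\pi$ for the on-policy critic, and uniformly for the exploring critic. Then continue with $\pi$, and let $Y$ be the sum of the $n'$ signal values starting at $(s,a)$.

By~\eqref{e:mix}, some $n'=\tO(\tau)$ has two properties. The blocks are jointly within total variation $1/20$ of independent blocks with $s\sim d^\pi$, and $\bE[Y\mid s,a]$ is uniformly within $e$ of $Q_u^\pi(s,a)+n'J_u(\pi)$.

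Fit $Y$ by least squares over the class $\mathcal G$ of sums of an element of $\mathcal F$ and a constant from an $e$-grid of $[-n',n']$. For independent data, Bernstein's inequality and a union bound over $\mathcal G$ give the standard squared-error bound $\cO(e^2+n'^2\ln(2|\mathcal G|)/M)$ with probability $19/20$. Choose $M$ so that this is $\cO(e^2)$.

From the fitted $\hat Q$, return $\hat Q-\ip{\pi}{\hat Q}$. This removes the constant and does not increase the on-policy error. The exploring error is at most $2\sqrt{|\cA|}$ times the root-mean-square error under uniform actions. Finally, apply Lemma~\ref{lem:median}.
\end{proof}

\end{document}
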